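# Approximate optimization of convex functions when almost half of the values are outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider minimizing a convex function through a zeroth order oracle that an adversary may corrupt arbitrarily on a set of infinite volume. The only promise is that a $1/2+\gamma$ fraction of the values in every ball of radius $K$ are correct. Earlier work on outlier noise allowed only an exponentially small fraction of corrupted values at the relevant scale, and required a smooth and strongly convex function.

We first observe that no algorithm can minimize $L$-Lipschitz convex functions in this model with error $o(LK)$, and that no nontrivial guarantee is possible when fewer than half of the values are correct. We then give an algorithm that attains error $O(LK)$, with an absolute constant, for every $\gamma>0$ and in every dimension $d$. Its running time is polynomial in $d$, $1/\gamma$ and $\log(R/K)$, where $R$ is the radius of the domain. For smooth and strongly convex functions it finds a point at the optimal distance from the minimizer, up to a constant factor, in time independent of the condition number.

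## 1 Introduction

A convex function $f:\mathbb R^d\to\mathbb R$ can be minimized in polynomial time from its values alone. It is natural to ask how much of this survives when we are given an adversarially modified function $\hat f$ instead. Two kinds of modification have been studied. In the first, every value may be wrong, but only slightly.

**Theorem 1.1** ([2])**.** *If $f$ is convex and Lipschitz and $|\hat f-f|\le\varepsilon$ everywhere, then $f$ can be minimized over a ball with expected error $O(d\varepsilon)$ using $\tilde O(d^{4.5})$ queries.*

With polynomially many queries, a loss polynomial in $d$ is unavoidable in this setting [16, 17]. The second kind is the *outlier noise* of De, Khanna, Li and Nikpey, where few values are wrong but the errors are arbitrary. Following them, we call $f$ *$(\alpha,\beta)$-nice* if it is $\alpha$-strongly convex and $\beta$-smooth.

**Theorem 1.2** ([6])**.** *Let $f$ be $(\alpha,\beta)$-nice with minimizer $x^*$, and let $d\ge 100\log(\beta/\alpha+1)$. If $\{\hat f\ne f\}$ has at most the volume of a ball of radius $K$, then from an initial point $x_0$ one can find a point within distance $O(K\sqrt{\beta/\alpha})$ of $x^*$ using $\tilde O(d(\beta/\alpha)^2\log\|x_0-x^*\|)$ queries. This distance is optimal.*

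In high dimension a bound on volume is a severe restriction. The corrupted set fills at most a $2^{-d}$ fraction of a ball of radius $2K$, so an algorithm that perturbs its queries almost never sees an outlier. By contrast, a univariate polynomial can be reconstructed when almost half of the samples are outliers [11]. We ask whether convex minimization is equally robust.

**Our model.** We say that $\hat f$ is *$(K,p)$-correct* if it agrees with $f$ on at least a $p$ fraction of every ball of radius $K$. The remaining values are arbitrary. For $p=0.51$, almost half of the answers may be outliers wherever the algorithm looks. The oracle of Theorem 1.2 is a special case, since it is $(4^{1/d}K,3/4)$-correct.

**Our results.** We begin with the limits of the model.

**Theorem 1.3** (Lower bounds; see Theorem 3.1)**.** *With a $(K,3/4)$-correct oracle, error $\Omega(LK)$ is unavoidable for $L$-Lipschitz convex functions. For nice functions in dimension $d\ge2$ with $\beta/\alpha\ge32$, distance $\Omega(K\sqrt{\beta/\alpha})$ is unavoidable. For $p<1/2$, no nontrivial guarantee is possible.*

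Our main result meets all three limits in polynomial time.

**Theorem 1.4** (Algorithm; see Theorem 5.3)**.** *Given a $(K,1/2+\gamma)$-correct oracle, an $L$-Lipschitz convex function can be minimized over a ball of radius $R$ with error $O(LK)$ in time $\mathrm{poly}(d,1/\gamma,\log(2+R/K))$. If $f$ is $(\alpha,\beta)$-nice and $x^*$ lies in the ball, a point within distance $O(K\sqrt{\beta/\alpha})$ of $x^*$ can be found within the same time bound. All constants are absolute.*

Thus corrupting 49% of every ball does no more harm to the attainable accuracy than corrupting a single ball. The exponent of the polynomial is large, and we have not tried to optimize it.

The correct majority is used only to obtain a rough estimate of $f$. When such an estimate is available for another reason, any constant fraction of correct values suffices.

**Theorem 1.5** (Few correct values; see Theorem 5.3)**.** *Fix $p>0$. If $\hat f$ is $(K,p)$-correct and $\hat f\ge f-LK$ everywhere, then error $O(LK/p^2)$ is attainable in polynomial time.*

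This covers oracles that overestimate $f$ arbitrarily at 99% of the points. It also shows that for pointwise noise of size $LK$, the factor $d$ in Theorem 1.1 disappears once 1% of the values in each ball of radius $K$ are exact.

**Our techniques.** Sampling near a point gives a rough value of $f$ and a list of affine functions, most of which are nearly tangent to $f$. One such list need not determine a valid cutting plane. For example, near the origin the gradients of $\max_i x_i$ are $e_1,\dots,e_d$, each with frequency $1/d$. Any one of them might be forged, and for $d\ge100$ no vector lies in the convex hull of every 99% of them.

We therefore check the list by making queries elsewhere. By polarity the task becomes the following. Given a direction, an oracle returns vectors that all look nearly optimal for linear optimization over an unknown convex set $P$, but only half of them belong to $P$. We must find a nearly optimal vector in $1.1P$.

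To test a vector $c$, we try to write it as an average of fresh answers. If this fails, then $c\notin P$. If it succeeds, then $c$ is about half as far from $P$ as the worst answer, because half of the average comes from $P$. Testing the fresh answers in the same way halves the distance again. However, this recursion has logarithmic depth and polynomial branching.

Two ideas reduce its size to a polynomial. First, a refuted vector is not discarded, but is replaced by the average found in the last test that it passed. A vector that is hard to refute then moves very little. Successive levels of the recursion differ by geometrically small corrections, which only need to be sampled rarely. Second, the corrections are kept orthogonal to a subspace of logarithmic dimension, so they cannot undo what was achieved higher in the recursion.

The second idea requires a feasibility check on such subspaces. Exhaustive search gives a quasi-polynomial algorithm. But the check is itself a convex problem of the same kind in logarithmic dimension, and there the quasi-polynomial algorithm is fast enough.

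**Prior work on noisy convex optimization.** Besides [2, 6, 16, 17], the closest work concerns corrupted first order information. Methods based on robust estimation [5, 7] tolerate a constant fraction of outliers, but their error depends on the spread of the gradients. For a nonsmooth function this spread can be of order $L$ at every scale. The algorithm of [13] tolerates corrupted subgradients with regret linear in the total corruption.

Several of our tools are borrowed. Computing subgradients by random finite differences, and separating hyperplanes by searching along rays, follows the approach of [12] to membership oracles. Decomposing a point by means of an approximate optimization oracle goes back to [4], and we do it by Blackwell's approachability iteration [3]. Sampling a telescoping sum of corrections is the multilevel Monte Carlo method [9, 15]. It is used recursively in [8] and inside optimization algorithms in [1, 14]. Our cost calculation is in the regime studied in [14], where the most accurate level dominates.

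**Organization.** Section 2 defines the two intermediate oracles that we use. Section 3 contains the lower bounds. Section 4 develops the recursion and obtains a quasi-polynomial algorithm, which Section 5 makes polynomial. Section 6 lists open questions. Two reductions are proved in the appendices.

## 2 Preliminaries

Norms are Euclidean, $\mathcal B(x,r)$ is the closed ball of radius $r$ around $x$, and $B=\mathcal B(0,1)$. For a random vector $X$ we write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The orthogonal projection onto a linear subspace $A$ is $\Pi_A$.

We minimize over $\mathcal X=\mathcal B(0,R)$. The function $\hat f$ is measurable. The convex function $f$ is $L$-Lipschitz on $\mathcal B(0,R+4K)$, and $\omega>0$ satisfies
$$f(y+u)+f(y-u)-2f(y)\le\omega\qquad\text{for }\|y\|\le R+2K,\ \|u\|\le2K. \tag{1}$$
One can always take $\omega=4LK$. If $f$ is $\beta$-smooth, one can take $\omega=4\beta K^2$. These parameters are known to the algorithm.

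Fix a constant $q\in(0,1/2]$. Theorem 1.4 uses $q=1/2$. In bounds on running time and on the dimension of subspaces, constants and exponents may depend on $q$.

**Definition 2.1** (Probe)**.** Let $g$ be convex on $\mathcal X$. A *probe* for $g$ with tolerance $t(\cdot)$ takes $x\in\mathcal X$ and returns a nonempty list of at most $m$ affine functions. Every $\ell$ in the list satisfies $\ell(x)\ge g(x)-t(x)$. At least a $q$ fraction of the list is *honest*, meaning that $\ell\le g$ on $\mathcal X$.

The *value* of the probe is $v(x)=\min_\ell\ell(x)$. It satisfies $g(x)-t(x)\le v(x)\le g(x)$.

**Lemma 2.2.** *In each of the following cases there is a probe for $f$ with tolerance $6\omega$ that errs with probability at most $\delta$.*

1. *$\hat f$ is $(K,1/2+\gamma)$-correct. Then $q=1/2$, and the time and list size are $\mathrm{poly}(d,1/\gamma,\log(1/\delta))$.*
2. *$\hat f$ is $(K,p)$-correct, $\hat f\ge f-LK$, and $\omega=4LK$. Then $q=p/2$, and the time and list size are $\mathrm{poly}(d,1/p,\log(1/\delta))$.*

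The proof is in Appendix A. The next definition is the polar counterpart of a probe.

**Definition 2.3** (List oracle)**.** Let $P$ be a compact convex set with $\rho B\subseteq P\subseteq B$, where $0<\rho\le1/2$, and let $h(x)=\max_{a\in P}\langle a,x\rangle$. A *list oracle* of accuracy $\eta$ takes $x$ and returns a nonempty list of at most $m$ vectors in $B$. Every $a$ in the list satisfies
$$(1+\eta)\langle a,x\rangle\ge h(x), \tag{2}$$
and at least a $q$ fraction of the list lies in $P$. To *purify* the oracle at $x\neq0$ is to find a vector $a\in1.1P$ that satisfies (2).

**Conventions.** Running time counts operations on real numbers. Subspaces are passed to subroutines together with an orthonormal basis. Every subroutine uses fresh randomness, so the distribution of its answer depends only on its input.

We analyze algorithms as if their subroutines never err. To justify this, suppose that a call errs with probability at most $\delta'$, and replace each erroneous answer by a legal one. If the resulting ideal run makes $N$ calls in expectation, it differs from the real run with probability at most $N\delta'$. Bounds on expected time become worst-case bounds by stopping the run and applying Markov's inequality.

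## 3 An $\Omega(LK)$ lower bound

**Theorem 3.1.** *In each case below there are two convex functions with a common $(K,p)$-correct oracle, such that every point of $\mathcal X$ has the stated error for at least one of them.*

1. *$p=3/4$, $R\ge K$, the functions are $L$-Lipschitz, and the error is at least $LK/24$.*
2. *$p=3/4$, $d\ge2$, the functions are $(\alpha,\beta)$-nice with $\beta/\alpha\ge32$, and the distance to the minimizer is $\Omega(K\sqrt{\beta/\alpha})$.*
3. *$p<1/2$, the functions are $L$-Lipschitz, and the error is at least $LR$.*

*Proof.* (1) Let $r=K/4$ and $f_\pm(x)=L\max\{\|x\|,(r\pm x_1)/2\}$. These functions agree outside $\mathcal B(0,r)$, so either is a valid oracle for both. Each has minimum $Lr/3$, while $f_++f_-\ge Lr$ everywhere. Hence the two errors sum to at least $Lr/3$.

(2) By [6, Lemma 3.7], there is a $(1/2,16)$-nice function with minimizer $e_1/2$ that equals $\|x\|^2$ outside $B$. Put $r=K/8$ and $s=\sqrt{\beta/(32\alpha)}$. Compose this function and $\|x\|^2$ with $x\mapsto(x_1/s,x_2,\dots,x_d)/r$, and multiply both by $\beta r^2/16$. The results are $(\alpha,\beta)$-nice, and their minimizers are $rs/2$ apart. They differ only within distance $r$ of the first axis. This cylinder fills at most a fraction $d(r/K)^{d-1}\le1/4$ of any ball of radius $K$.

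(3) Take $f_\pm(x)=\pm Lx_1$. Let $\hat f=f_+$ where $\lfloor x_1/w\rfloor$ is even, and $\hat f=f_-$ elsewhere. Translation by $we_1$ exchanges the two regions. So for small $w$, each fills at least a $p$ fraction of every ball of radius $K$. The two errors sum to $2LR$. $\square$

## 4 A quasi-polynomial time algorithm

### 4.1 Purifying a list oracle

Set
$$\xi=q/100,\qquad\theta=(1+\xi)^2,\qquad\lambda=1-q/5,\qquad Q=\lceil25/q^2\rceil .$$
Since $q\le1/2$, these satisfy
$$\theta\le1+q/40,\qquad\theta(1-q/4)\le\lambda,\qquad\lambda\sqrt Q\ge1+4/q. \tag{3}$$
Throughout this subsection we have a list oracle of accuracy $\eta\le\xi/2$.

**Definition 4.1.** A vector $c\in B$ *fits* a subspace $A$ if $\langle c,x\rangle\le(1+\xi)h(x)$ for all $x\in A$. A *screen* is a procedure that takes $(A,c)$, accepts if $c\in P$, and rejects if $c$ does not fit $A$. Otherwise it may do either.

**Theorem 4.2.** *Given a screen, the oracle can be purified with probability $1-\delta$ using $\mathrm{poly}(m,1/\rho,1/\delta)$ calls to the oracle and the screen, and $\mathrm{poly}(d,m,1/\rho,1/\delta)$ further time. The screen is called only on subspaces of dimension $O(\log(1/\rho))$.*

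The first subroutine expresses a vector that fits $A$ as an average of oracle answers, as far as $A$ can tell.

---

**Algorithm 1:** SPLIT$(A,b)$

**Input:** a subspace $A$ and a vector $b$ that fits $A$.

1. Let $N=\lceil9/(\xi\rho)^2\rceil$ and $x_0=0$.
2. For $s=0,\dots,N-1$: call the oracle at $x_s$, and remove each vector $c$ for which the screen rejects $(A,c)$. Let $\bar c_s$ be the mean of the rest, and set $x_{s+1}=x_s+\Pi_A(b-\theta\bar c_s)$.
3. Let $\mu$ be the distribution obtained by choosing a uniform $s$ and then a uniform remaining vector of step $s$. Return $\mu$ and $r=x_N/N$.

---

**Lemma 4.3.** *Every vector in the support of $\mu$ fits $A$. Moreover,*
$$\mu(P)\ge q,\qquad r\in\xi P,\qquad\theta\,\mathbb E_{c\sim\mu}[c]+r-b\ \perp\ A.$$

*Proof.* The first two claims follow from the definition of a screen. Since $x_s\in A$, inequality (2) gives
$$\langle b,x_s\rangle\le(1+\xi)h(x_s)\le\theta\langle\bar c_s,x_s\rangle.$$
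Therefore $\|x_{s+1}\|^2\le\|x_s\|^2+9$, and $\|r\|\le3/\sqrt N\le\xi\rho$. Finally, summing the updates gives $r=\Pi_A(b-\theta\,\mathbb E_\mu[c])$. $\square$

The average found by SPLIT still contains false vectors. The next two procedures, which call each other, correct it.

---

**Algorithm 2:** TEST$_k(A,c)$, for $k\ge1$

**Input:** a subspace $A$ and a vector $c\in B$.

1. Let $N=Q^k$ and $u_0=0$.
2. For $s=0,\dots,N-1$: let $V_s=A+\mathbb Ru_s$ and $Z_s=0$, and run the screen on $(V_s,c)$. If it accepts, then independently for $j=0,\dots,k-1$, with probability $Q^{-j}$, add $Q^j\cdot\mathrm{CORRECT}_j(V_s,c)$ to $Z_s$. Set $u_{s+1}=u_s+Z_s$.
3. Choose a uniform $s\in\{0,\dots,N-1\}$, and let $\pi\in\{0,1\}$ indicate whether the screen accepted at step $s$. Return $(\pi,V_s,u_N/N)$.

---

**Algorithm 3:** CORRECT$_n(A,b)$, for $n\ge0$

**Input:** a subspace $A$ and a vector $b$ that fits $A$.

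1. Let $(\mu,r)=\mathrm{SPLIT}(A,b)$. If $n=0$, return $\theta\,\mathbb E_\mu[c]+r-b$.
2. Draw $c\sim\mu$. Put $(\pi_0,A_0,\bar u_0)=(1,A,0)$. Independently for $k=1,\dots,n$, let $(\pi_k,A_k,\bar u_k)=\mathrm{TEST}_k(A,c)$.
3. Let $X=\pi_0\cdots\pi_{n-2}\,(1-\pi_n)\,\bar u_{n-1}$, where an empty product is $1$.
4. If all $\pi_k$ equal $1$, let $Y=0$. Otherwise let $k$ be the least index with $\pi_{k+1}=0$, and let $Y=\mathrm{CORRECT}_{n-1}(A_k,c)$.
5. Return $\theta(X+Y)$.

---

Every recursive call to CORRECT has a smaller index and is made on a pair that the screen has accepted. So the procedures are well defined. Write $D_n(A,b)$ for the output of CORRECT$_n(A,b)$. We show that these corrections are small, that their expectations lead into $1.04P$, and that they are cheap to sample.

**Lemma 4.4.** *We always have $D_n(A,b)\perp A$, and $\|D_n(A,b)\|_{L^2}\le4\lambda^n$. The last output $\bar u_k$ of $\mathrm{TEST}_k(A,c)$ satisfies $\bar u_k\perp A$ and $\|\bar u_k\|_{L^2}\le q\lambda^k$.*

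*Proof.* The claims for $D_0$ follow from Lemma 4.3. Suppose that they hold for $D_0,\dots,D_{n-1}$, and consider TEST$_k$ with $k\le n$. Each $Z_s$ is orthogonal to $V_s$, and hence to both $A$ and $u_s$. Thus $\bar u_k\perp A$ and $\|u_N\|^2=\sum_s\|Z_s\|^2$. The triangle inequality gives $\|Z_s\|_{L^2}\le\sum_{j<k}4\lambda^jQ^{j/2}$. By (3),
$$\|\bar u_k\|_{L^2}\le Q^{-k/2}\sum_{j<k}4\lambda^jQ^{j/2}\le\frac{4\lambda^k}{\lambda\sqrt Q-1}\le q\lambda^k .$$

In CORRECT$_n$, both $X$ and $Y$ are orthogonal to $A$. If $c\in P$, then every $\pi_k$ equals $1$, so $X=Y=0$. The other case has probability at most $1-q$. Consequently
$$\|D_n\|_{L^2}\le\theta\sqrt{1-q}\,(q+4)\lambda^{n-1}\le4\theta(1-q/4)\lambda^{n-1}\le4\lambda^n.\qquad\square$$

Define the deterministic vectors
$$E_n(A,b)=b+\sum_{j=0}^n\mathbb E\,D_j(A,b),\qquad E_{-1}(A,b)=b.$$

**Lemma 4.5.** *If $b$ fits $A$ and $n\ge0$, then $E_n(A,b)\in1.04P+2\lambda^nB$.*

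*Proof.* We first compute $E_n$. Fix the vector $c$ drawn in Step 2 of CORRECT, and take expectations over the tests. Put
$$\chi_k=\mathbb E\pi_k,\qquad w_k=\chi_0\cdots\chi_k,\qquad w_{-1}=1,\qquad e_{k,j}=\mathbb E\big[\pi_k\,(E_j(A_k,c)-c)\big].$$
A term multiplied by $\pi_k=0$ is read as zero. None of these quantities depends on $n$.

If the screen accepts at step $s$ of TEST$_k$, the conditional mean of $Z_s$ is $E_{k-1}(V_s,c)-c$. Averaging over $s$ and using Lemma 4.4, we get
$$\mathbb E\bar u_k=e_{k,k-1},\qquad\|e_{k,k-1}\|\le q\lambda^k. \tag{4}$$
This also holds for $k=0$. Since the tests are independent, the vectors $X$ and $Y$ of CORRECT$_n$ have means
$$\mathbb EX=w_{n-2}(1-\chi_n)\,e_{n-1,n-2},\qquad\mathbb EY=\sum_{k=0}^{n-1}w_{k-1}(1-\chi_{k+1})(e_{k,n-1}-e_{k,n-2}).$$
Their sum is $I_n(c)-I_{n-1}(c)$, where
$$I_n(c)=c+\sum_{k=0}^{n-1}w_{k-1}(1-\chi_{k+1})\,e_{k,n-1}.$$
The distribution of $(c,r)$ does not depend on $n$, and $I_0(c)=c$. So the corrections telescope:
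$$E_n(A,b)=\mathbb E[\theta I_n(c)+r]. \tag{5}$$

We now use induction on $n$. For $n=0$, (5) gives $E_0\in\xi P+\theta B$, which suffices. Let $n\ge1$. If $c\in P$, then all $\chi_k$ equal $1$ and $I_n(c)=c\in P$. For general $c$, note that
$$\sum_{k=0}^{n-1}w_{k-1}(1-\chi_{k+1})\chi_k+w_{n-1}\chi_n=\sum_{k=0}^{n-1}(w_k-w_{k+1})+w_n=1.$$
Hence the multiples of $c$ cancel in the following sum:
$$I_n(c)+w_{n-1}e_{n,n-1}=\sum_{k=0}^{n-1}w_{k-1}(1-\chi_{k+1})\,\mathbb E[\pi_kE_{n-1}(A_k,c)]+w_{n-1}\,\mathbb E[\pi_nE_{n-1}(A_n,c)].$$
The right side is an average, with total weight $1$, of vectors $E_{n-1}(A',c)$ for which $c$ fits $A'$. By induction and (4),
$$I_n(c)\in1.04P+(2+q)\lambda^{n-1}B.$$
Since $c\in P$ with probability at least $q$, (5) yields
$$E_n(A,b)\in\big(\theta(1.04-0.04q)+\xi\big)P+\theta(1-q)(2+q)\lambda^{n-1}B.$$
By (3), the first coefficient is at most $1.04-0.04q+0.026q+0.01q\le1.04$. The second is at most $2\theta(1-q/4)\lambda^{n-1}\le2\lambda^n$. $\square$

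**Lemma 4.6.** *Including recursion, the expected number of calls to SPLIT plus steps of TEST in $\mathrm{CORRECT}_n(A,b)$ is at most $(4Q)^n$. Every subspace that occurs has dimension at most $\dim A+n$.*

*Proof.* Both claims hold for $n=0$. A recursive call adds at most one dimension and lowers the index, which proves the second claim. By induction, TEST$_k$ with $1\le k\le n$ has expected cost at most
$$Q^k\Big(1+\sum_{j<k}Q^{-j}(4Q)^j\Big)\le\tfrac12(4Q)^k.$$
Since $Q\ge100$, the total is at most $1+(4Q)^{n-1}+\frac12\sum_{k=1}^n(4Q)^k\le(4Q)^n$. $\square$

*Proof of Theorem 4.2.* Call the oracle at $x$, and let $b$ minimize $\langle b,x\rangle$ over the list. Then $b$ satisfies (2) and $0<\langle b,x\rangle\le h(x)$. So $b$ fits $A=\mathbb Rx$.

Take $n=\lceil(5/q)\ln(200/\rho)\rceil$. Then $2\lambda^n\le\rho/100$, and Lemma 4.5 gives $E_n(A,b)\in1.05P$. Let $a$ be $b$ plus the average of $\lceil(400/(q\rho))^2/\delta\rceil$ independent copies of $\sum_{j\le n}D_j(A,b)$.

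By Lemma 4.4, $a-b\perp x$, so $a$ satisfies (2). Each copy has $L^2$ norm at most $20/q$. Chebyshev's inequality gives $\|a-E_n(A,b)\|\le\rho/20$ with probability $1-\delta$, and then $a\in1.1P$. The resource bounds follow from Lemma 4.6, because $(4Q)^n=\mathrm{poly}(1/\rho)$. $\square$

**Corollary 4.7.** *A list oracle of accuracy $\eta\le\xi/2$ can be purified with probability $1-\delta$ in time $\mathrm{poly}(d,m,1/\delta)\cdot\exp(O(\log^2(1/\rho)))$.*

*Proof.* We build a screen by exhaustive search. Let $\nu=\xi\rho/6$, and use a grid to obtain a $\nu$-net of the unit sphere of $A$. As $\dim A=O(\log(1/\rho))$, the net has size $\exp(O(\log^2(1/\rho)))$. Accept if, at every net point $x$, we have $\langle c,x\rangle\le(1+\eta)\min_a\langle a,x\rangle$, where $a$ ranges over the oracle's answer at $x$.

Every $c\in P$ is accepted, by (2). If $c$ is accepted, then every unit vector $x\in A$ satisfies
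$$\langle c,x\rangle\le\nu+(1+\eta)(h(x)+\nu)\le(1+\xi)h(x),$$
because $h(x)\ge\rho$. $\square$

### 4.2 From purification to minimization

**Definition 4.8.** In the *level problem* with parameter $\zeta$, we are given a probe with tolerance $\zeta\max\{1,g(x)\}$ for an $L$-Lipschitz convex function $g$ on $\mathcal X$. We must output either "none" or a point with $g(x)\le2$. If $\min_{\mathcal X}g\le-1$, we must output a point with probability at least $2/3$.

Since an output point is always correct, repetition reduces the failure probability exponentially.

**Lemma 4.9.** *Let $\eta\le1/400$ be a positive constant and $\Lambda=\lceil\log_2(2+2LR)\rceil$. The level problem with parameter $\eta/7$ reduces, in time $\mathrm{poly}(d,m,\Lambda)$, to $O(d^2\Lambda^2)$ purifications of list oracles of accuracy $\eta$. These have dimension $d+1$, and $1/\rho$ and $1/\delta$ are at most $\mathrm{poly}(d,\Lambda)$. Each oracle call takes $\mathrm{poly}(d,m,\Lambda)$ probes and time.*

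The proof, in Appendix B, uses purification to find cuts for the ellipsoid method. Together with Corollary 4.7 it gives the following.

**Corollary 4.10.** *The level problem with parameter $\xi/14$ can be solved in time $\mathrm{poly}(m)\cdot\exp(O(\log^2(2d\Lambda)))$.*

## 5 A polynomial time algorithm

The only expensive step so far is the screen. We now implement it using Corollary 4.10.

**Theorem 5.1.** *A list oracle of accuracy $\eta\le\xi^2/224$ can be purified with probability $1-\delta$ in time $\mathrm{poly}(d,m,1/\rho,1/\delta)$.*

*Proof.* By Theorem 4.2, it suffices to screen pairs $(A,c)$ with $\dim A=O(\log(1/\rho))$. On the ball of radius $1/\rho$ in $A$, define the $(8/\xi)$-Lipschitz convex function
$$g(x)=\frac8\xi\max\{h(x)-1,\ 1+\xi-\langle c,x\rangle\}-1.$$
If $c$ does not fit $A$, then some $x\in A$ has $h(x)=1$ and $\langle c,x\rangle>1+\xi$. This point has $\|x\|\le1/\rho$ and $g(x)=-1$. On the other hand, if any point has $g(x)\le2$, then
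$$h(x)\le1+3\xi/8<1+5\xi/8\le\langle c,x\rangle,$$
so $c\notin P$. We therefore obtain a screen by solving the level problem for $g$ and rejecting exactly when a point is found.

To probe $g$ at $x$, call the list oracle at $x$. For each returned $a$, output whichever of
$$\tfrac8\xi(\langle a,\cdot\rangle-1)-1\qquad\text{and}\qquad\tfrac8\xi(1+\xi-\langle c,\cdot\rangle)-1$$
is larger at $x$. This affine function is honest if $a\in P$. By (2), its value at $x$ is at least $g(x)-8\eta h(x)/\xi$. Also $h(x)\le1+\xi(g(x)+1)/8\le2\max\{1,g(x)\}$. So the level problem has parameter $16\eta/\xi\le\xi/14$.

Its dimension and its value of $\Lambda$ are both $O(\log(1/\rho))$. Corollary 4.10 solves it with
$$\mathrm{poly}(m)\cdot\exp\!\big(O((\log\log(4/\rho))^2)\big)\le\mathrm{poly}(m,1/\rho)$$
probes and operations. Repeating it $O(\log(m/(\rho\delta)))$ times makes all calls to the screen correct with the required probability. $\square$

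**Theorem 5.2.** *Given a probe of constant tolerance $\varepsilon$ for an $L$-Lipschitz convex function $f$ on $\mathcal X$, one can find $\hat x\in\mathcal X$ with*
$$f(\hat x)\le\min_{\mathcal X}f+C\varepsilon/q^2$$
*with probability $1-\delta$, in time $\mathrm{poly}(d,m,\log(2+LR/\varepsilon),\log(1/\delta))$. Here $C$ is an absolute constant.*

*Proof.* Let $\zeta=\xi^2/(7\cdot224)$ and $\Delta=\varepsilon/\zeta$. For any $\tau$, Theorem 5.1 and Lemma 4.9 solve the level problem for $(f-\tau)/\Delta$ in polynomial time. With high probability, we either obtain a point with $f(x)\le\tau+2\Delta$ or correctly conclude that $\min f>\tau-\Delta$.

Bisect on $\tau$, maintaining $\min f>\tau_--\Delta$ and a point $\hat x$ with $f(\hat x)\le\tau_++2\Delta$. Initially we can take $\hat x=0$, $\tau_+=v(0)$ and $\tau_-=v(0)-LR$. Once $\tau_+-\tau_-\le\Delta$, the error is at most $4\Delta$. $\square$

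Combining this with Lemma 2.2 gives our main theorem.

**Theorem 5.3.** *Let $f,L,\omega$ be as in Section 2.*

1. *If $\hat f$ is $(K,1/2+\gamma)$-correct, then with probability $1-\delta$ one can find $\hat x\in\mathcal X$ with $f(\hat x)\le\min_{\mathcal X}f+O(\omega)$, in time $\mathrm{poly}(d,1/\gamma,\log(2+LR/\omega),\log(1/\delta))$. The constant and the polynomial are absolute.*
2. *Fix $p>0$. If $\hat f$ is $(K,p)$-correct and $\hat f\ge f-LK$, then with probability $1-\delta$ one can attain error $O(LK/p^2)$ in time $\mathrm{poly}(d,\log(2+R/K),\log(1/\delta))$, with an exponent depending on $p$.*

Taking $\omega=4LK$ gives the first claim of Theorem 1.4. If $f$ is $(\alpha,\beta)$-nice and $x^*\in\mathcal X$, take $L=\beta(2R+4K)$ and $\omega=4\beta K^2$. Then $LR/\omega$ depends only on $R/K$. Strong convexity gives $\frac\alpha2\|\hat x-x^*\|^2=O(\beta K^2)$, which is the second claim.

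## 6 Future directions

We have determined the tolerable fraction of outliers and, up to constants, the attainable accuracy. The optimal number of queries remains open, and it would be interesting to know whether $\tilde O(d^2)$ suffice. Another question is how much pointwise noise can be allowed on the correct majority, since a sharp answer would unify Theorems 1.1 and 1.4. Finally, for $p<1/2$ one can ask for a short list of points that contains an approximate minimizer of every convex function consistent with the oracle.

## A Missing proofs from Section 2

Call a point *clean* if $\hat f=f$ there. We first show that almost every clean sample reveals its own gradient, even when most of its neighbors are corrupted.

**Lemma A.1.** *Let $\hat f$ be $(K,p)$-correct, $z\in\mathcal X$ and $\gamma\in(0,1)$. In time $\mathrm{poly}(d,1/\gamma)$ one can compute an affine function $\ell$ that, with probability at least $p-\gamma$, is honest and satisfies $\ell(z)\ge f(z)-2\omega$.*

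*Proof.* Set
$$M=\Big\lceil\frac{6d}\gamma\Big\rceil,\quad\sigma=\frac{\omega}{8\sqrt d\,(R+K)},\quad\nu=\frac{\gamma\sigma}{3dM^2},\quad\tau=\min\Big\{\frac K{\sqrt d},\frac{\gamma K\nu}{6Ld^2}\Big\}.$$
Draw $y_0$ uniformly from $\mathcal B(z,K)$, and draw $y$ uniformly from the cube $y_0+[0,\tau]^d$. The law of $y$ is a mixture of uniform laws on balls of radius $K$. So $y$ is clean with probability at least $p$. Also $\|y-z\|\le2K$.

For each $i$, let $S_i$ be the chord of the cube through $y$ in direction $e_i$, and draw $M$ further uniform points on $S_i$. Each pair of these points defines a line interpolating $\hat f$. The pair *matches* if the value of this line at $y$ is within $\nu\tau$ of $\hat f(y)$. Let $g_i$ be the slope of a matching pair, or $0$ if there is none. Output
$$\ell(x)=\hat f(y)+\langle g,x-y\rangle-\omega/2.$$

Let $J_i$ be the smallest closed interval containing all secant slopes of $f$ on $S_i$. We show that each of three bad events has probability at most $\gamma/(3d)$.

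*(a) $J_i$ is longer than $\nu$.* Almost surely $f$ is differentiable at $y$ and at $y\pm\tau e_i$. By convexity, $|J_i|\le\partial_if(y+\tau e_i)-\partial_if(y-\tau e_i)$. Two balls of radius $K$ with centers $2\tau$ apart share a ball of radius $K-\tau$. So the laws of $y\pm\tau e_i$ have total variation distance at most $d\tau/K$. Hence $\mathbb E|J_i|\le2Ld\tau/K$, and Markov's inequality gives the claim.

*(b) $y$ is clean, but fewer than two of the $M$ points are.* Given $S_i$, the point $y$ and the $M$ further points are independent and uniform on $S_i$. By symmetry, this event has probability at most $2/(M+1)$.

*(c) $y$ is clean, and a pair whose slope is more than $\sigma$ away from $J_i$ matches.* Fix $S_i$ and such a pair. The difference between its line and $f$ is monotone on $S_i$, with all secant slopes larger than $\sigma$ in absolute value. It therefore lies in $[-\nu\tau,\nu\tau]$ on at most a $2\nu/\sigma$ fraction of $S_i$. A union bound over the pairs gives probability at most $M^2\nu/\sigma$.

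With probability at least $p-\gamma$, the point $y$ is clean and no bad event occurs for any $i$. In that case a clean pair exists on each $S_i$, and it matches because $|J_i|\le\nu$. Thus $|g_i-\partial_if(y)|\le\sigma+\nu\le2\sigma$.

Let $\ell_y$ be the tangent plane of $f$ at $y$. As $\|x-y\|\le2(R+K)$ for $x\in\mathcal X$, we get $\ell_y-\omega\le\ell\le\ell_y\le f$ on $\mathcal X$. Finally, convexity and (1) give
$$\ell_y(z)=2f(y)-\ell_y(2y-z)\ge2f(y)-f(2y-z)\ge f(z)-\omega.\qquad\square$$

*Proof of Lemma 2.2.* Call an output of Lemma A.1 *good* if it has the two stated properties.

In case 1, run that lemma $O(\gamma^{-2}\log(2/\delta))$ times with parameter $\gamma/2$. By a Chernoff bound, with probability $1-\delta$ more than half of the outputs are good. Let $\tilde v$ be the median of their values at $z$, taken over all outputs. Then $f(z)-2\omega\le\tilde v\le f(z)$.

In case 2, run it $O(p^{-1}\log(2/\delta))$ times with parameter $p/4$. Also draw that many uniform points of $\mathcal B(z,K)$, and let $\tilde v$ be the least value of $\hat f$ among them. With probability $1-\delta$, at least a $p/2$ fraction of the outputs are good and one of the drawn points is clean. Then $f(z)-2LK\le\tilde v\le f(z)+LK$.

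In both cases $|\tilde v-f(z)|\le2\omega$. Return the outputs with $\ell(z)\ge\tilde v-4\omega$. All good outputs are returned, and everything returned has $\ell(z)\ge f(z)-6\omega$. $\square$

## B Missing proofs from Section 4

*Proof of Lemma 4.9.* Let $\zeta=\eta/7$ and $S=\{x\in\mathcal X:g(x)\le0\}$. If $\min g\le-1$, then $S$ contains a translate of $2^{-\Lambda}\mathcal X$.

We maintain an ellipsoid $z_0+MB\supseteq S$, starting from $\mathcal X$. Suppose that we find a half-space that contains $S$ and whose boundary meets $z_0+\frac1{2d}MB$. The shallow-cut ellipsoid step [10, Section 3.3] then computes a new ellipsoid containing $S$, whose volume is smaller by a factor $e^{-\Omega(1/d)}$. After $O(d^2\Lambda)$ such steps we may answer "none". It remains to find either such a half-space or a point with $g\le2$.

**Normalization.** Put $\sigma=1/(2d(\Lambda+d))$ and $T=\sigma M$. We keep a base point $z$, initially $z_0$. It will be moved at most $\Lambda$ times, each time by a vector in $TB$. Hence $z$ and the points $z\pm\sqrt d\,Te_i$ stay in $z_0+\frac1{2d}MB$.

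If one of the points $z\pm\sqrt d\,Te_i$ is outside $\mathcal X$, a half-space through it that contains $\mathcal X$ is the required cut. So assume that all of them are in $\mathcal X$, which implies $z+TB\subseteq\mathcal X$. Let $H$ be the value of a probe at $z$. If $H\le1$, then $g(z)\le2$ and we output $z$.

Otherwise define $G(u)=g(z+Tu)/H$. This function is $LR$-Lipschitz, and $1\le G(0)\le1.01$. Rescaling gives a probe for $G$ with tolerance $\zeta\max\{1,G\}$, whose value we denote by $v$. Let $R'=2/\sigma+2$, and define in $\mathbb R^{d+1}$
$$W_0=\{(u,t):z+Tu\in\mathcal X,\ t\le1,\ \|(u,t)\|\le R'\},$$
$$W=\{(u,t)\in W_0:G(u)\le2+t\},$$
$$P=\{a:\|a\|\le4,\ \langle a,w\rangle\le1\text{ for all }w\in W\}.$$
Then $B\subseteq W_0$ and $B/R'\subseteq P\subseteq4B$. We build a list oracle for $P$, whose support function is again written $h$. Dividing $P$ by $4$ puts it in the form of Definition 2.3.

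**Searching a ray.** After probing at $u$, call $w=(u,t)\in W_0$ *low* if $v(u)\le2+t$, and *high* otherwise. Write $\psi(u,t)=G(u)-2-t$. At a low point $v(u)\le3$, so $G(u)\le4$ and $\psi(w)\le4\zeta$. Since $\psi(0)\le-0.99$, convexity gives $w/(1+5\zeta)\in W$. Thus
$$h(w)\le1+5\zeta\quad\text{at every low point }w. \tag{6}$$

Answer the zero query with the list $\{0\}$. For any other query, let $w_0$ be the point where its ray leaves $W_0$. If $w_0$ is low, return a single vector $a$ with $\langle a,w_0\rangle=1=\max_{w\in W_0}\langle a,w\rangle$. It has norm at most $1$, lies in $P$, and satisfies (2) by (6).

If $w_0$ is high, bisect along the ray to find a low point $w_-$ and a high point $w_+$ with $\|w_+\|\le(1+\zeta)\|w_-\|$. All points of norm at most $0.9/(1+LR)$ are low, so this takes $O(\Lambda+\log(R'/\zeta))$ probes. By (6), $h(w_+)\le1+7\zeta=1+\eta$.

**Forming the list.** Take the list from the probe that declared $w_+$ high. Remove each $\ell$ with $\ell(0)>1.01$, as it is not honest. For every other $\ell$, put
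$$s_\ell=2-\ell(0)\ge0.99,\qquad a_\ell=(\nabla\ell,-1)/s_\ell .$$
Then
$$\langle a_\ell,(u,t)\rangle=1+\frac{\ell(u)-2-t}{s_\ell}.$$
Since $w_+$ is high, $\langle a_\ell,w_+\rangle>1$ for every $\ell$, so (2) holds. If $\ell$ is honest, then $\langle a_\ell,\cdot\rangle\le1$ on $W$.

It remains to deal with vectors of norm greater than $4$. For such a vector, $\|\nabla\ell\|\ge4s_\ell-1$. The unit vector $u=\nabla\ell/\|\nabla\ell\|$ then has $\ell(u)\ge1+3s_\ell>3$. Probe at $u$.

- If $v(u)<2$, then $G(u)<3$. So $\ell$ is not honest, and we remove it.
- If $v(u)\ge2$, we *restart* from the normalization step with base point $z+Tu$, using $Hv(u)$ as the new value of $H$.

If there is no restart, no honest function has been removed, and the remaining vectors form a legal answer of the list oracle.

Each restart at least doubles $H$. The first value $H_0$ exceeds $1$, and $g\le g(z_0)+2LR\le(2+2LR)H_0$ on $\mathcal X$. So there are at most $\Lambda$ restarts, as claimed. To analyze a purification, imagine that each call that causes a restart returns some legal answer instead. This shows that with probability at least $1-\delta$, the purification either restarts or returns a correct vector.

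**The cut.** Call the list oracle in direction $(0,-1)$, and suppose that this causes no restart. Since $v(0)\ge1-\zeta$, every low point on this ray has norm at most $1+\zeta$. Hence $w_0$ is high and $\|w_+\|\le(1+\zeta)^2$. The list contains a vector of $P$ whose inner product with $w_+$ exceeds $1$, so $h(0,-1)\ge(1+\zeta)^{-2}$.

Now purify the oracle at $(0,-1)$. Unless we restart or fail, we obtain $a=(a_u,a_t)\in1.1P$ with
$$-a_t\ge(1+\eta)^{-1}(1+\zeta)^{-2}\ge0.99.$$
Let $x\in S$ and $u=T^{-1}(x-z)$. Then $\|u\|\le2/\sigma$ and $G(u)\le0$, so $(u,-2)\in W$. It follows that $\langle a_u,u\rangle+1.98\le1.1$. Therefore
$$\langle a_u,T^{-1}(x-z)\rangle<0\qquad\text{for all }x\in S.$$
If $a_u=0$, then $S$ is empty and we answer "none". Otherwise this is the required cut through $z$.

Each ellipsoid step uses at most $\Lambda+1$ purifications, with $1/\rho=4R'=\mathrm{poly}(d,\Lambda)$. Taking $\delta$ to be a small multiple of $1/(d^2\Lambda^2)$ makes the total failure probability at most $1/3$. $\square$
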